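# Positive Definite Powers of Autoregressive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which powers $k^s$ of the autoregressive kernel $k$ of Cuturi and Doucet are positive definite. This kernel compares $d$-dimensional time series through a vector autoregressive model of order $p$ and a prior with $\lambda$ degrees of freedom. It was stated to be infinitely divisible for $\lambda\le d-1$, and the case $\lambda>d-1$ was left open. We show that it is infinitely divisible in neither case, and we determine exactly which powers $s\le1$ are positive definite. Our main result concerns series whose first and last $p$ observations agree, such as zero-padded or wrapped series. On these, whatever the order $p$, a power $s\ge5$ is positive definite if and only if $s(1+\lambda)$ is an integer or exceeds $d-1$. The corresponding sufficient condition from Gindikin's theorem requires $s\ge p+1-1/d$. The proof shows that $|T+T'|^{-\beta}$ is a positive definite kernel on positive definite block Toeplitz matrices with any number of $d\times d$ blocks, for every real $\beta\ge2d$.

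## 1 Introduction

Kernels on structured data are usually tuned by raising them to a real power, which plays the role of a bandwidth. One therefore needs to know which powers are positive definite. Cuturi and Doucet (2011) applied the covariance kernels of Seeger (2002) to the vector autoregressive (VAR) model. They obtained a kernel $k$ on variable-length time series which is a product of powers of two determinants. Their main theorem (§2.5) states that all powers $k^s$, $s>0$, are positive definite when $0<\lambda\le d-1$. They leave open the range $\lambda>d-1$, in which their inverse Wishart prior is proper.

Determinant kernels are well understood on the whole cone of positive definite $m\times m$ matrices. By a theorem of Gindikin (1975), $|Q+Q'|^{-\beta}$ is positive definite there exactly when $2\beta$ is a nonnegative integer or exceeds $m-1$. Sra (2016) brought this fact to the kernel literature, and Scott and Sokal (2014) applied it to determinants of linear families of matrices, with the same threshold $(m-1)/2$. Wei (2026) obtains positivity at large exponents for general hyperbolic polynomials. A threshold valid in that generality must grow at least linearly with the number of variables (Scott and Sokal, 2014, Theorem 1.9).

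Gindikin's theorem contradicts the lemma from which Cuturi and Doucet derive infinite divisibility. It does not, however, determine the admissible powers of $k$. The matrices produced by time series are built from overlapping windows, and in general they form a thin subset of the cone. Gindikin's conditions are sufficient on this subset but need not be necessary, and the half-line of powers they provide recedes to infinity with the order $p$.

We replace the infinite divisibility statement by two exact results.

- For $s\le1$ we find all positive definite powers $k^s$, for all $d$, $p$ and $\lambda$ (Theorem 1). There are finitely many. When $\lambda>d-1$ the only one is $k$ itself, which answers the open question.
- For $s\ge5$ we find all powers that are positive definite on *closed* series, those whose first and last $p$ observations agree (Theorem 3). The answer does not depend on $p$. For $d\ge2$, the resulting half-line of admissible powers starts within a constant factor of the best possible point.

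The second result rests on a property of block Toeplitz matrices. For these, Gindikin's threshold, which grows with the size of the matrix, can be replaced by twice the size of one block (Theorem 2). To prove this we express the Taylor coefficients of the kernel through the indefinite Hermitian form of a module over an affine Lie algebra, and then determine the signs of that form. The sign pattern is an affine analogue of the one conjectured by Schmid and Vilonen (2011) for reductive groups; see also Davis and Vilonen (2023). We prove the case we need directly.

Section 2 recalls the kernel and Gindikin's theorem, and classifies the roots of $k$. Section 3 proves the Toeplitz theorem, applies it to large powers, and bounds the effect of closing a series. Section 4 lists what remains open.

## 2 Roots of Autoregressive Kernels

This section derives necessary conditions for positive definiteness. The method is to recover full matrix cones of small size as limits of families of time series.

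A kernel is called positive definite (p.d.) when all its Gram matrices are positive semidefinite. Products and pointwise limits of p.d. kernels are p.d. We write $|Q|$ for the determinant and $\mathbf S_m^{++}$ for the cone of real positive definite $m\times m$ matrices.

### 2.1 Autoregressive Kernels as Generalized Power Functions

Fix $d,p\ge1$. A series $\mathbf x=(x_1,\dots,x_n)$ in $\mathbb R^d$, of any length $n>p$, has windows and moment matrix
$$
z_i=(x_i;\dots;x_{i+p})\in\mathbb R^{(p+1)d},\qquad M(\mathbf x)=\frac1{2(n-p)}\sum_{i=1}^{n-p}z_iz_i^T .
$$
For $Q\in\mathbf S_{u+v}^{++}$ with leading $u\times u$ block $Q_{[u]}$, put
$$
D^{u,v}_{t,b}(Q)=|Q_{[u]}|^{\,b-t}\,|Q|^{-b},
$$
an empty determinant being $1$. Let $\lambda>-1$ and $\alpha=(1+\lambda)/d$. By Proposition 1 of Cuturi and Doucet (2011) and the identity $|I+AB|=|I+BA|$, the powers $s>0$ of the autoregressive kernel are
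$$
k^s(\mathbf x,\mathbf x')=D^{pd,d}_{t,b}\big(I+M(\mathbf x)+M(\mathbf x')\big),\qquad t=\frac{sd}2,\quad b=t\alpha=\frac{s(1+\lambda)}2 . \tag{1}
$$
Equivalently $k^s=e^{-t\varphi}$, where $\varphi=-\frac2d\log k$.

For $v\ge1$ define
$$
W_v=\Big\{0,\tfrac12,\dots,\tfrac{v-1}2\Big\}\cup\Big(\tfrac{v-1}2,\infty\Big),\qquad \rho_v(b)=\min(v,\lceil2b\rceil),
$$
and let $W_0=\mathbb R$. The function $D^{u,v}_{t,b}$ is the Laplace transform of a tempered distribution $\mathcal R$ supported on the positive semidefinite cone. With the coordinates in reverse order, $\mathcal R$ is the Riesz distribution whose parameter lists $b$ $v$ times and then $t$ $u$ times. Gindikin's theorem (Gindikin, 1975; Faraut and Korányi, 1994, §VII.3; Ishi, 2000) states that $\mathcal R$ is a positive measure if and only if
$$
b\in W_v\quad\text{and}\quad t-\tfrac12\rho_v(b)\in W_u . \tag{2}
$$
We use it in the following standard form.

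**Lemma 1.** *If (2) holds, the kernel $D^{u,v}_{t,b}(Q+Q')$ is p.d. on $\mathbf S_{u+v}^{++}$. Conversely, if this kernel is p.d. on a nonempty open subset of $\mathbf S_{u+v}^{++}$, then (2) holds.*

*Proof.* Under (2) the kernel is a positive mixture of the kernels $e^{-\operatorname{tr}QS}e^{-\operatorname{tr}Q'S}$.

Conversely, suppose it is p.d. on an open box $O$. A continuous function $f$ on an open box for which $f((x+y)/2)$ is p.d. is the Laplace transform of a positive measure (Devinatz, 1955). Hence $D^{u,v}_{t,b}$ agrees on $2O$ with the Laplace transform of a positive measure $\mu$. The transforms of $\mu$ and $\mathcal R$ are holomorphic on the tube over $2O$, so they agree there. Uniqueness of Fourier transforms gives $\mathcal R=\mu$. ∎

### 2.2 Limits of Moment Matrices

**Definition 1.** A series is *closed* if $(x_1,\dots,x_p)=(x_{n-p+1},\dots,x_n)$.

Any series can be closed by adding $p$ zeros at each end, or by appending its first $p$ observations. These are the two conventions that produce the usual and the circular sample autocovariances.

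Index the $d\times d$ blocks of $M(\mathbf x)$ by $0,\dots,p$. The blocks $(j+1,l+1)$ and $(j,l)$ differ by a multiple of
$$
x_{n-p+1+j}\,x_{n-p+1+l}^T-x_{1+j}\,x_{1+l}^T .
$$
Thus $M(\mathbf x)$ is block Toeplitz when $\mathbf x$ is closed. For an arbitrary series, its leading and trailing $pd\times pd$ blocks differ by a matrix of rank at most two. This constraint prevents a direct use of the converse in Lemma 1.

For $m\ge1$ let $\Pi_m$ be the matrix indexed by $0,\dots,p$ whose $(j,l)$ entry is $1$ if $j\equiv l \pmod m$ and $0$ otherwise. Thus $\Pi_{p+1}=I$. Set $\Pi_0=0$. Let $\mathcal T$ be the set of finite sums of matrices $\Pi_m\otimes yy^T$ with $y\in\mathbb R^d$.

**Lemma 2.** *Every $T\in\mathcal T$ is a limit of moment matrices of closed series. If $\mathbf x$ starts with $p$ zeros, then $T+M(\mathbf x)$ is a limit of moment matrices of series.*

*Proof.* Since a series can be rescaled, we may work with $\Sigma(\mathbf x)=\sum_i z_iz_i^T$ in place of $M(\mathbf x)$. Repeat $L$ times the pattern $(L^{-1/2}y,0,\dots,0)$ of length $m$, and add $p$ zeros at each end. The matrix $\Sigma$ of this series tends to $\Pi_m\otimes yy^T$ as $L\to\infty$.

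When a series ending with $p$ zeros is followed by one starting with $p$ zeros, all windows across the junction vanish, so the two matrices $\Sigma$ add. Concatenation proves both statements. ∎

**Lemma 3.** *Let $T$ be positive semidefinite of size $(p+1)d$. Let the $u+v$ columns of $B$ be a basis of $\ker T$, the first $u$ of which span the vectors of $\ker T$ whose last $d$ coordinates vanish. There are constants $c_\tau>0$ such that, for every $Q\succ0$,*
$$
\lim_{\tau\to\infty}c_\tau\,D^{pd,d}_{t,b}(Q+\tau T)=D^{u,v}_{t,b}(B^TQB).
$$

*Proof.* Completing $B$ to a basis gives $|Q+\tau T|\sim c\,\tau^{\operatorname{rank}T}|B^TQB|$, with $c>0$ independent of $Q$. Since $T$ is positive semidefinite, $y\in\ker T_{[pd]}$ if and only if $(y;0)\in\ker T$. The same estimate therefore applies to the leading block, with the first $u$ columns of $B$. ∎

### 2.3 Necessary Conditions on the Exponents

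**Proposition 1.** *If $k^s$ is p.d. on closed series, then $b\in W_d$ and $t\in W_d$.*

*Proof.* By Lemma 2, the kernel $D^{pd,d}_{t,b}(I+M+M')$ is p.d. on $\mathcal T$. Let $A$ range over $\mathbf S_d^{++}$.

First take $M=I_{p+1}\otimes A+\frac\tau2\Pi_p\otimes I_d$. The null space of $\Pi_p$ is spanned by $(-1,0,\dots,0,1)^T$. Lemma 3, with $u=0$ and $v=d$, shows that $|I+A+A'|^{-b}$ is p.d. Lemma 1, applied to the matrices $\frac12I+A$, gives $b\in W_d$.

Next take $M=\tau\,\Pi_1\otimes A$. The kernel equals
$$
|I+p\tau(A+A')|^{b-t}\,|I+(p+1)\tau(A+A')|^{-b}.
$$
After multiplication by a constant depending on $\tau$, it tends to $|A+A'|^{-t}$. Hence $t\in W_d$. ∎

The next proof twice uses the following consequence of Cholesky factorization. Take two independent vectors in an inner product space of dimension at least $d+1$. Any matrix in $\mathbf S_{d+1}^{++}$ that has their Gram matrix as a principal submatrix is the Gram matrix of these two vectors and $d-1$ others.

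**Proposition 2.** *If $k^s$ is p.d. on all series, then $\rho_d(b)\le2t$ and $t\in W_{d+1}$.*

*Proof. First condition.* Let $P=\operatorname{diag}(1,0,\dots,0)$ have size $d$, and let
$$
T=\Pi_{p-1}\otimes P+\Pi_p\otimes(I_d-P)\in\mathcal T .
$$
In Lemma 3 we have $u=1$ and $v=d$, and we can choose $B$ so that
$$
B^Tz_i=(g_{i-1};g_i;h_i).
$$
Here $g_i$ is the first coordinate of $x_{i+p}-x_{i+1}$ if $p\ge2$, and of $x_{i+1}$ if $p=1$. The vector $h_i$ consists of the last $d-1$ coordinates of $x_{i+p}-x_i$.

Consider series starting with $p$ zeros, with $n-p\ge\max(4,d+1)$ fixed. Then $g_0=0$, and the pairs $(g_i,h_i)$, $1\le i\le n-p$, can be prescribed freely by choosing the $x_{i+p}$ in turn. Take $(g_i)_{i\ge1}=(0,\dots,0,c_1,0,c_2,c_3)$. Then
$$
\sum g_{i-1}^2=c_1^2+c_2^2,\qquad \sum g_{i-1}g_i=c_2c_3,\qquad \sum g_i^2=c_1^2+c_2^2+c_3^2 .
$$
The Jacobian of these three quantities is nonzero when $c_1c_3\ne0$. As the $h_i$ are free, the matrices $B^TM(\mathbf x)B$ cover a nonempty open subset of $\mathbf S_{d+1}^{++}$.

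Apply Lemmas 2 and 3 to $M(\mathbf x)+\frac\tau2T$. They show that $D^{1,d}_{t,b}(Q+Q')$ is p.d. on the matrices $Q=B^T(\frac12I+M(\mathbf x))B$. Lemma 1 gives $t-\frac12\rho_d(b)\in W_1=[0,\infty)$.

*Second condition.* For a smooth $w:\mathbb R\to\mathbb R^d$, let $G(w)$ be one half of the Gram matrix of $w_1,\dots,w_d,\dot w_1$ in $L^2[0,1]$.

We first check that these matrices cover a nonempty open subset of $\mathbf S_{d+1}^{++}$. It suffices that the map $f\mapsto(\int f^2,\int f\dot f,\int\dot f^2)$ have a surjective differential at $f(\theta)=\theta^2$. Suppose that
$$
c_0\int_0^1 fh+c_1\int_0^1(f\dot h+\dot fh)+c_2\int_0^1\dot f\dot h=0
$$
for all smooth $h$. Functions $h$ supported in $(0,1)$ give $c_0\theta^2=2c_2$, so $c_0=c_2=0$. Then $h=1$ gives $c_1=0$, as required.

Now define a series $\mathbf x_N$ of length $N+p$ by
$$
x_i=N^{1/2}\big(Nw_1(i/N),\,w_2(i/N),\dots,w_d(i/N)\big).
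$$
Let $\delta$ be the forward difference operator, and let $L$ be the lower unitriangular matrix with $Lz_i=(x_i;\delta x_i;\dots;\delta^px_i)$. All coordinates of $Lz_i$ after the first $d+1$ are $O(N^{-1/2})$, uniformly in $i$. Put
$$
L_N=\operatorname{diag}\big(N^{-3/2},\ N^{-1/2}I_d,\ I_{pd-1}\big)\,L .
$$
By convergence of Riemann sums,
$$
L_N\big(I+M(\mathbf x_N)+M(\mathbf x'_N)\big)L_N^T\longrightarrow\operatorname{diag}\big(G(w)+G(w'),\ C\big),
$$
where $C\succ0$ is the trailing block of $LL^T$ of size $pd-1$.

Congruence by the lower triangular matrix $L_N$ multiplies $D^{pd,d}_{t,b}$ by a positive constant. We therefore obtain a p.d. limit kernel on an open set of matrices $G$.

- If $p\ge2$, then $pd\ge d+1$ and the limit is a positive multiple of $|G+G'|^{-t}$. Lemma 1 gives $t\in W_{d+1}$.
- If $p=1$, the limit is a positive multiple of $D^{d,1}_{t,b}(G+G')$. Since $b>0$, Lemma 1 gives $t-\frac12\in W_d$, and again $t\in W_{d+1}$. ∎

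### 2.4 Classification of the Roots

**Theorem 1.** *Let $d,p\ge1$, $\lambda>-1$ and $0<s\le1$. The kernel $k^s$ is p.d. on all series if and only if one of the following holds:*

1. *$\lambda\le d-1$, and both $sd$ and $s(1+\lambda)$ are integers;*
2. *$s=1$ and $\lambda>d-2$.*

*In particular, $k$ is never infinitely divisible.*

*Proof.* In case 1, $2b$ and $2(t-b)$ are nonnegative integers and $\rho_d(b)=2b$. In case 2, $b>(d-1)/2$ and $t=\frac12\rho_d(b)$. In both cases (2) holds with $u=pd$ and $v=d$. Lemma 1, applied to $Q=\frac12I+M(\mathbf x)$, shows that $k^s$ is p.d.

Conversely, suppose $k^s$ is p.d. Since $t\le d/2$ and $t\in W_{d+1}$, the number $2t=sd$ is an integer. If $s<1$, then $\rho_d(b)\le2t<d$. Together with $b\in W_d$, this forces $2b$ to be an integer no larger than $2t$, which is case 1. If $s=1$, the condition $b\in W_d$ gives case 1 or case 2. ∎

**Remark 1.** By Schoenberg's theorem, $\varphi$ is therefore not negative definite. The faulty step in Cuturi and Doucet (2011) is the last display in the proof of their Lemma 2. It factors an integral against a convolution power, which would require the exponent of the integrand to be additive in the integration variable, whereas it is quadratic. Their extension to arbitrary base kernels includes linear base kernels, so it also fails in general.

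## 3 Large Powers on Closed Series of Any Order

We now prove a sufficient condition that does not involve $p$. Sections 3.1 and 3.2 construct a space of features and determine where its Hermitian form is definite. Section 3.3 uses these features for Hankel and Toeplitz determinants, and Section 3.4 returns to time series.

### 3.1 The Vacuum Module

The facts recalled here are classical (Kac, 1990, Chapters 7, 9, 11 and §12.8; Kac and Raina, 1987, Lectures 9 and 10).

Let $\mathfrak g=\mathfrak{sl}_{2d}(\mathbb C)$ and $\beta\in\mathbb R$. The vacuum module $\mathcal V$ of level $-\beta$ is generated by a vector $\Omega$ under operators $X_n$, where $X\in\mathfrak g$ and $n\in\mathbb Z$. These depend linearly on $X$ and satisfy
$$
[X_n,Y_m]=[X,Y]_{n+m}-\beta\,n\,\delta_{n+m,0}\operatorname{tr}(XY),\qquad X_n\Omega=0\quad(n\ge0). \tag{3}
$$
Fix a basis $(J^\nu)$ of $\mathfrak g$ consisting of Hermitian matrices with $\operatorname{tr}J^\nu J^{\nu'}=\delta_{\nu\nu'}$, and an order on the pairs $(\nu,n)$. By the Poincaré–Birkhoff–Witt theorem, the ordered monomials
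$$
J^{\nu_1}_{-n_1}\cdots J^{\nu_l}_{-n_l}\Omega,\qquad n_i\ge1,
$$
form a basis of $\mathcal V$. Such a monomial has *length* $l$ and *energy* $\sum n_i$. The monomials of energy $E$ span a finite-dimensional space $\mathcal V^E$, and $X_n$ lowers energy by $n$.

The module carries a unique Hermitian form, in general indefinite, such that
$$
\langle\Omega,\Omega\rangle=1,\qquad\langle X_n\xi,\eta\rangle=\langle\xi,(X^*)_{-n}\eta\rangle . \tag{4}
$$
We take it linear in the first argument. Its values on monomials are determined by (3) and (4), and are polynomials in $\beta$.

Let $\mathcal C=\sum_\nu J^\nu_0J^\nu_0$. This is the Casimir operator of the finite-dimensional $\mathfrak g$-module $\mathcal V^E$, so its eigenvalues are nonnegative. The Sugawara identity states that
$$
\mathcal C\xi+2\sum_{n\ge1}\sum_\nu J^\nu_{-n}J^\nu_n\xi=2(2d-\beta)E\,\xi\qquad(\xi\in\mathcal V^E). \tag{5}
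$$

Let $F_j$ be the span of the monomials of length at most $j$, with $F_{-1}=0$. Ordered or not, they span the same space. We have
$$
X_{-n}F_j\subset F_{j+1}\quad(n\ge1),\qquad X_nF_j\subset F_j\quad(n\ge0). \tag{6}
$$
The second inclusion follows by commuting $X_n$ to the right, since each commutator in (3) replaces two operators by at most one.

### 3.2 Signs of the Hermitian Form

Put
$$
F_j^E=F_j\cap\mathcal V^E,\qquad \mathcal H_j^E=\{\xi\in F_j^E:\ \xi\perp F_{j-1}^E\}.
$$

**Lemma 4.** *Let $\beta>2d$. For all $E,j\ge0$, the form is nondegenerate on $F_j^E$, and $(-1)^j\langle\xi,\xi\rangle>0$ for every nonzero $\xi\in\mathcal H_j^E$.*

*Proof.* We use induction on $E$, for all $j$ and all $\beta>2d$ at once. The case $E=0$ is clear. Let $E\ge1$.

*Nondegeneracy.* Suppose $\xi\in F_j^E$ is orthogonal to $F_j^E$. For $1\le n\le E$, (6) gives $J_n^\nu\xi\in F_j^{E-n}$. If $\eta\in F_{j-1}^{E-n}$, then $J^\nu_{-n}\eta\in F_j^E$, so
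$$
\langle J^\nu_n\xi,\eta\rangle=\langle\xi,J^\nu_{-n}\eta\rangle=0 .
$$
Thus $J^\nu_n\xi\in\mathcal H_j^{E-n}$.

Both $\xi$ and $\mathcal C\xi$ lie in $F_j^E$, so both are orthogonal to $\xi$. Pairing (5) with $\xi$ leaves
$$
\sum_{n=1}^E\sum_\nu\langle J^\nu_n\xi,J^\nu_n\xi\rangle=0 .
$$
By induction, the form is definite with the same sign $(-1)^j$ on all the spaces $\mathcal H_j^{E-n}$. Hence every $J^\nu_n\xi$ with $n\ge1$ vanishes. Now (5) reads $\mathcal C\xi=2(2d-\beta)E\,\xi$. The coefficient is negative and $\mathcal C$ has no negative eigenvalue, so $\xi=0$.

*Signature.* The Gram matrix of the ordered monomials in $F_j^E$ is continuous in $\beta$ and invertible on $(2d,\infty)$. Its signature is therefore constant there. As in Wallach (1984), we compute it by sending the parameter to infinity.

Let $\xi,\xi'$ be ordered monomials of lengths $l,l'$. By (4), $\langle\xi,\xi'\rangle$ is the coefficient of $\Omega$ in a product of $l+l'$ operators applied to $\Omega$. When this is evaluated with (3), each factor $\beta$ uses up two operators. The degree in $\beta$ is thus at most $(l+l')/2$, and terms of that degree use only the scalar part of the commutators.

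That scalar part is $-\beta n\,\delta_{n+m,0}\delta_{\nu\nu'}$ for the pair $J^\nu_n,J^{\nu'}_m$. These terms therefore contribute $0$ if $\xi\neq\xi'$, and $c_\xi(-\beta)^l$ with $c_\xi>0$ if $\xi=\xi'$. After each monomial is divided by $\beta^{l/2}$, the Gram matrix converges to a diagonal matrix with signs $(-1)^l$.

Let $N_l$ be the number of ordered monomials of length $l$ and energy $E$. On $F_j^E$, the number of positive eigenvalues minus the number of negative ones is $\sum_{l\le j}(-1)^lN_l$. By nondegeneracy, $F_j^E$ is the orthogonal direct sum of $F_{j-1}^E$ and $\mathcal H_j^E$. So $\mathcal H_j^E$ has dimension $N_j$ and signature $(-1)^jN_j$, which completes the induction. ∎

### 3.3 Hankel and Toeplitz Determinant Kernels

Let $a=(a_1,a_2,\dots)$ be a finitely supported sequence of real $d\times d$ matrices. We associate with it a block Hankel matrix, which has finitely many nonzero entries, and an operator on $\mathcal V$:
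$$
H_a=[a_{i+j-1}]_{i,j\ge1},\qquad e(a)=\sum_{n\ge1}\begin{pmatrix}0&a_n\\0&0\end{pmatrix}_{-n}.
$$
Let $\mathcal P_j$ be the span of the vectors $e(a^{(1)})\cdots e(a^{(j)})\Omega$. Subspaces of this kind go back to Stoyanovsky and Feigin (1994).

Let $h=\frac12\operatorname{diag}(I_d,-I_d)$. The operator $h_0$ is symmetric for the form, and $[h_0,e(a)]=e(a)$. It thus acts on $\mathcal P_j$ as multiplication by $j$, and distinct spaces $\mathcal P_j$ are orthogonal.

**Lemma 5.** *If $\beta>2d$, the form $(-1)^j\langle\cdot,\cdot\rangle$ is positive definite on $\mathcal P_j$.*

*Proof.* The operator $\operatorname{ad}h$ is diagonalizable on $\mathfrak g$, with eigenvalues $0$ and $\pm1$. So $F_{j-1}$ is spanned by eigenvectors of $h_0$ with eigenvalues at most $j-1$, and it is orthogonal to $\mathcal P_j$. Since $\mathcal P_j\subset F_j$, we get $\mathcal P_j\cap\mathcal V^E\subset\mathcal H_j^E$. The space $\mathcal P_j$ is the sum of these intersections, and different energies are orthogonal. Lemma 4 concludes. ∎

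**Lemma 6.** *For every real $\beta$, as formal power series in $\theta$,*
$$
\sum_{j\ge0}\frac{\theta^j}{(j!)^2}\big\langle e(a)^j\Omega,\,e(a')^j\Omega\big\rangle=\big|I+\theta H_aH_{a'}^T\big|^{-\beta}. \tag{7}
$$

*Proof.* The coefficients on both sides are polynomials in $\beta$, so it suffices to treat $\beta=-\ell$ for positive integers $\ell$. The left side depends only on (3) and (4), and can be computed in any representation satisfying them.

For $\ell=1$ we use the semi-infinite wedge representation on $\mathbb C^{2d}[z,z^{-1}]$ (Kac and Raina, 1987, Lecture 9). In it, wedges of the standard basis vectors are orthonormal, and $\Omega$ is the wedge of the standard basis of $\mathbb C^{2d}[z]$. The operator $e(a)$ acts by the Leibniz rule through multiplication by
$$
\begin{pmatrix}0&a(z)\\0&0\end{pmatrix},\qquad a(z)=\sum_na_nz^{-n}.
$$

This matrix has square zero. Hence, for $y$ in the standard basis of $\mathbb C^d$ and $j\ge1$, the operator $\exp(\theta e(a))$ fixes the factors $(z^{j-1}y;\,0)$ of $\Omega$. It replaces each factor $(0;\,z^{j-1}y)$ by $(\theta a(z)z^{j-1}y;\,z^{j-1}y)$. Nonnegative powers of $z$ in the first component cancel against the fixed factors, leaving
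$$
\Big(\theta\sum_{i\ge1}z^{-i}a_{i+j-1}y;\ z^{j-1}y\Big).
$$
Only finitely many factors are changed. The inner product of two such wedges is the determinant of the inner products of their factors, so
$$
\big\langle\exp(\theta e(a))\Omega,\ \exp(e(a'))\Omega\big\rangle=|I+\theta H_{a'}^TH_a| .
$$

The $\ell$-th tensor power satisfies (3) and (4) with $\beta=-\ell$, and there this inner product is raised to the power $\ell$. Expanding the exponentials, and using the orthogonality of the $\mathcal P_j$, gives (7). ∎

**Proposition 3.** *For $\beta\ge2d$, the kernel $|I-H_aH_{a'}^T|^{-\beta}$ is p.d. on the sequences $a$ for which $H_a$ has operator norm less than $1$.*

*Proof.* For such $a,a'$, the determinant in (7) has no zero with $|\theta|\le1$, and it is positive on $[-1,0]$. The series therefore converges at $\theta=-1$ to the stated kernel. If $\beta>2d$, each of its terms at $\theta=-1$ is a p.d. kernel by Lemma 5. The case $\beta=2d$ follows by continuity. ∎

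**Theorem 2.** *Let $q,d\ge1$ and $\beta\ge2d$. The kernel $|T+T'|^{-\beta}$ is p.d. on the real symmetric positive definite block Toeplitz matrices $T=[C_{i-j}]_{1\le i,j\le q}$ with $d\times d$ blocks.*

*Proof.* Given $T$ and $\varepsilon>0$, put
$$
a_l=\delta_{l,q}I_d-\varepsilon C_{l-q}\quad(1\le l\le2q-1),\qquad a_l=0\quad(l\ge2q).
$$
View $H_a$ as a matrix with $2q-1$ block rows and columns, and reverse the order of its first $q$ block columns. This does not change the products $H_aH_{a'}^T$, and it turns $H_a$ into
$$
\begin{pmatrix}I_{qd}-\varepsilon T&O(\varepsilon)\\O(\varepsilon)&O(\varepsilon)\end{pmatrix}.
$$
With $\Lambda=\operatorname{diag}(\varepsilon^{-1/2}I_{qd},\,I_{(q-1)d})$, it follows that
$$
\Lambda\,(I-H_aH_{a'}^T)\,\Lambda\longrightarrow\operatorname{diag}(T+T',\,I)\qquad(\varepsilon\to0).
$$
Taking $T'=T$ shows that $\|H_a\|<1$ for small $\varepsilon$. Proposition 3 thus applies to any finite family of matrices $T$ once $\varepsilon$ is small enough. Finally,
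$$
\varepsilon^{qd\beta}\,|I-H_aH_{a'}^T|^{-\beta}\longrightarrow|T+T'|^{-\beta}. \qquad\blacksquare
$$

### 3.4 Classification of the Large Powers

**Theorem 3.** *Let $d,p\ge1$, $\lambda>-1$ and $s\ge5$. The kernel $k^s$ is p.d. on closed series if and only if $s(1+\lambda)$ is an integer or exceeds $d-1$. The same equivalence holds whenever $t\ge2d+\frac12\rho_d(b)$, with $t$ and $b$ as in (1).*

*Proof.* Since $\rho_d(b)\le d$, the hypothesis $s\ge5$ implies the one on $t$. The stated condition is $b\in W_d$, which is necessary by Proposition 1.

Suppose it holds, and write $\rho=\rho_d(b)$ and $Q=\frac12I+M(\mathbf x)$. By (1),
$$
k^s(\mathbf x,\mathbf x')=D^{pd,d}_{\rho/2,\,b}(Q+Q')\cdot\big|Q_{[pd]}+Q'_{[pd]}\big|^{-(t-\rho/2)} .
$$
The first factor is p.d. by Lemma 1. For closed series $Q_{[pd]}$ is block Toeplitz and positive definite. As $t-\rho/2\ge2d$, the second factor is p.d. by Theorem 2. ∎

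**Remark 2.** Let $t_*$ be the infimum of the $t_0>0$ such that $e^{-t\varphi}$ is p.d. on closed series for all $t\ge t_0$. Proposition 1 and Theorem 3 give, for every order $p$,
$$
\max\Big(\frac{d-1}2,\ \frac{d-1}{2\alpha}\Big)\ \le\ t_*\ \le\ \max\Big(\frac{5d}2,\ \frac{d-1}{2\alpha}\Big).
$$
For $d\ge2$ the two bounds are within a factor $5d/(d-1)$. They coincide when $\alpha\le(d-1)/(5d)$. Lemma 1 alone gives the upper bound with $((p+1)d-1)/2$ in place of $5d/2$, which is larger as soon as $(p-4)d>1$. For $\alpha\ge1/5$, every $s\ge5$ is admissible. This includes all proper priors and the value $\alpha=1/2$ used in the experiments of Cuturi and Doucet (2011).

### 3.5 Approximating Arbitrary Series by Closed Ones

For any series $\mathbf x$, let $\bar{\mathbf x}=(x_1,\dots,x_n,x_1,\dots,x_p)$. For the admissible powers in Theorem 3, $k^s(\bar{\mathbf x},\bar{\mathbf x}')$ is a p.d. kernel on all series. It uses $p$ more windows per series, and it is close to the original kernel on long series.

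**Proposition 4.** *If $\mathbf x$ and $\mathbf x'$ have lengths $n$ and $n'$ and observations of norm at most $R$, then*
$$
\big|\varphi(\bar{\mathbf x},\bar{\mathbf x}')-\varphi(\mathbf x,\mathbf x')\big|\le\big(|1-\alpha|+\alpha\big)\,p(p+1)R^2\Big(\frac1n+\frac1{n'}\Big).
$$

*Proof.* Each $z_iz_i^T$ has trace norm at most $(p+1)R^2$. Passing to $\bar{\mathbf x}$ changes $n-p$ weights from $\frac1{2(n-p)}$ to $\frac1{2n}$, and adds $p$ windows of weight $\frac1{2n}$. The total change of weight is $p/n$. Hence $M(\bar{\mathbf x})-M(\mathbf x)$, and also its leading block, has trace norm at most $p(p+1)R^2/n$.

On positive semidefinite matrices the gradient of $A\mapsto\log|I+A|$ has operator norm at most $1$, so this function is $1$-Lipschitz for the trace norm. Apply this to the two log-determinants in $\varphi$, whose coefficients are $1-\alpha$ and $\alpha$. ∎

## 4 Conclusion and Discussion

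The bandwidth of the autoregressive kernel cannot be chosen freely. Among the powers $s\le1$, only those of Theorem 1 are positive definite. Closing the series makes a half-line of powers available, and this half-line can be chosen independently of the order of the model and of the lengths of the series.

Two questions are not settled here. First, Theorem 3 uses the exact Toeplitz structure of closed series, and we do not know whether a threshold independent of $p$ exists for series that are not closed. Second, the range $1<s<5$ is only partly described. Improving it would involve the best threshold in Theorem 2, which lies between $(d-1)/2$, by Proposition 1 with $\alpha=1$, and $2d$.
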